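# The Smallest Fluctuation of the Prediction Risk in High Dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xie and Wang proved that the prediction risk of min-norm least squares has Gaussian fluctuations of order $1/p$ when the features have independent entries. We determine how far these fluctuations can be reduced, over all feature distributions satisfying a variance bound on quadratic forms. Every limit law contains the same Gaussian factor, and we find the least possible variance for every aspect ratio $c\ne1$ and every signal-to-noise ratio. Independent signs are optimal when $p<n$. When $p>n$, random Kerdock codewords beat every design with i.i.d. entries on an explicit range of signal-to-noise ratios, and they attain the lower bound.

## 1 Introduction

The risk of an interpolating estimator can rise when the sample grows. Nakkiran (2019) explains this for linear regression, and Hastie et al. (2022) compute the limiting risk when $p/n\to c$. Li, Xie and Wang (2020), abbreviated LXW, prove central limit theorems for the risk. They confirm that more data hurt by finding sample sizes whose confidence intervals are disjoint.

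Their shortest intervals have length of order $1/p$. One extra observation moves the risk by the same order, so the constant decides how many observations such a comparison needs. In LXW this constant depends on the design only through the fourth moment of one entry, and it is smallest for independent signs. We ask whether dependent features can do better.

The fluctuation has three sources: the lengths of the feature vectors, the angles between pairs of them, and interactions among three or more. Fixing the lengths removes the first. We show that the third cannot be changed within our class of designs. The second is bounded below by an inequality of Welch type, but it can be moved onto the rare event that two feature vectors coincide. When $p>n$, a repeated vector raises the bias of the estimator and lowers its variance, and these effects can cancel.

Our results are the following.

- Every limit law of the risk is infinitely divisible and has an explicit Gaussian factor. This bounds the length of confidence intervals from below.
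- We find the exact minimum of the limiting variance. It is attained either by independent signs or by Kerdock codewords.
- For every $c>1$ there is a signal-to-noise ratio at which the Kerdock design leaves only the Gaussian factor. Its variance is then $(3c-2)/(2c^2-c)$ times the smallest variance in LXW. This ratio tends to zero as $c$ grows.

## 2 Related work

**Double descent.** Mourtada (2022) and Holzmüller (2021) give distribution-free lower bounds on the expected risk on the two sides of the interpolation threshold. These bounds concern the mean and assume that the design matrix has full rank almost surely. Zhu and Lu (2026) study the heavy upper tail of the ridgeless risk. Our subject is the spread of the risk at scale $1/p$, and rank deficiency is essential to our extremal example.

**Random matrix theory.** Bai and Zhou (2008) derive the Marchenko–Pastur law from concentration of quadratic forms. Gaussian limits for linear spectral statistics are proved by Bai and Silverstein (2004), Najim and Yao (2016) and Zheng et al. (2017) for linear images of independent entries. Guédon et al. (2014) treat a class of dependent vectors under stronger moment conditions than ours.

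The closest work is by Chan and Xiong. For rows drawn from binary linear codes, they obtain a Gaussian limit at dual distance seven and show that six does not suffice. The threshold between five-wise and six-wise independence is therefore theirs for codes. Theorem 4.4 extends it to the risk and to general entries. Our main contributions are the non-Gaussian limit laws, the treatment of zero eigenvalues, and the sharp variance bound.

We use Lindeberg's replacement method (see Chatterjee, 2006) and extend the class of test functions as in Shcherbina (2011) and Najim and Yao (2016). The Chebyshev decomposition of Wishart fluctuations is classical (Kusalik et al., 2007). The mass bound in Lemma 4.1 is a form of the inequality of Welch (1974) and Sidelnikov.

Section 3 fixes the model, Section 4 states the results, and Section 5 evaluates them in two cases. The proofs are in the appendix.

## 3 Preliminaries

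### 3.1 Data and estimator

We observe $n$ independent pairs with $y_i=\beta^Tx_i+\epsilon_i$. The noise is independent of $x_i$, with mean zero and variance $\sigma^2>0$. The features are $x_i=\Sigma^{1/2}z_i$, where $z_i\sim\mu_p$ and $\mathbb Ez_iz_i^T=I_p$. We call $\mu_p$ the *design*. The matrices $X$ and $Z$ have rows $x_i^T$ and $z_i^T$, and $\hat\beta=(X^TX)^+X^Ty$. Throughout,
$$c_n=p/n\to c\in(0,\infty)\setminus\{1\}.$$

### 3.2 The risk and its fluctuation

Let $R_X=\mathbb E[\|\hat\beta-\beta\|_\Sigma^2\mid X]$. We consider the two settings in which LXW obtain the rate $1/p$.

For $c<1$, the positive definite matrix $\Sigma$ and the vector $\beta$ are arbitrary. Whenever $X$ has rank $p$, we have $R_X=\sigma^2\operatorname{Tr}(Z^TZ)^{-1}$. Put $\bar R=\sigma^2c_n/(1-c_n)$.

For $c>1$, we take $\Sigma=I_p$ and an independent $\beta\sim N(0,r^2I_p/p)$. Then
$$R_X=r^2\Big(1-\frac{\operatorname{rank}X}{p}\Big)+\sigma^2\operatorname{Tr}(X^TX)^+ .$$
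Put $\bar R=r^2(1-1/c_n)+\sigma^2/(c_n-1)$ and $\rho=r^2/\sigma^2$.

In both cases define
$$T_p=\frac p{\sigma^2}(R_X-\bar R),\qquad s=\frac c{|1-c|},\qquad b=\min(1,c),\qquad \gamma=\min(c,1/c).$$
For i.i.d. standardized entries with fourth moment $\nu_4$, Theorems 4.1 and 4.4 of LXW state that
$$T_p\xrightarrow dN\Big(\frac{s\gamma}{1-\gamma}+(\nu_4-3)s\gamma,\ \ \frac{2s^2\gamma}{(1-\gamma)^2}+(\nu_4-3)s^2\gamma\Big).\tag{1}$$
Our proofs use (1) only for Gaussian entries.

## 4 Main results

Two difficulties arise once independence is dropped. A few strongly correlated pairs of rows can contribute as much to $T_p$ as all the other pairs, so the usual martingale central limit theorem fails. When $p>n$, these pairs also create eigenvalues at or near zero, where the risk is discontinuous. We first find the limit law of smooth spectral statistics and then use it to count the small eigenvalues.

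### 4.1 Assumption and notation

**(Q)** There is a constant $L$ such that $\operatorname{Var}(z^TMz)\le L\|M\|_F^2$ for all $p$ and all symmetric $M$, where $z\sim\mu_p$.

This holds under the assumption of LXW, and more generally for four-wise independent standardized entries with bounded fourth moments. It also holds for the sphere and for isotropic laws with bounded Poincaré constant.

For independent $z,z'\sim\mu_p$, set $w=\|z\|^2/p$ and $u=(z^Tz')^2/p^2$. Two measures record the lengths and the angles:
$$A_p(E)=p\,\mathbb E[(w-1)^2;\,w\in E],\qquad B_p(E)=p^2\,\mathbb E[u^2;\,u\in E].$$

**Lemma 4.1.** *Under (Q), every subsequence has a further subsequence along which $A_p\to A$ vaguely on $[0,\infty)$ and $B_p\to\delta_0+B$ weakly. Here $A$ and $B$ are finite nonnegative measures, $B$ is supported on $[0,1]$, and $B([0,1])\ge2$.*

When these limits hold, we say that the designs have *profile* $(A,B)$.

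Put $v_k=2ks^2\gamma^k$, and
$$v_*=\sum_{k\ge3}v_k=\frac{2s^2\gamma^3(3-2\gamma)}{(1-\gamma)^2},\qquad m_*=\frac{s\gamma}{1-\gamma}-2s\gamma-2s\gamma^2 .$$
The variance in (1) equals $(\nu_4-1)v_1/2+v_2+v_*$. Its minimum is $v_2+v_*$, attained by independent signs.

The effects on $T_p$ of one unusual length and of one correlated pair are
$$\ell(w)=-\frac{sb(w-1)}{1+b(w-1)},\qquad h(u)=\frac{2sb^2u}{1-b^2u}.$$
When $c>1$, these expressions are singular at $w=0$ and $u=1$. There we set
$$\ell(0)=\rho-s^2,\qquad h(1)=J:=\rho-s^2-\frac s2 .$$
The number $J$ is the effect of a repeated row. One observation is lost, which contributes $\rho-s^2$. The noise variance of another is halved, which contributes $-s/2$.

Let $\mathcal L(A,B)$ be the infinitely divisible law whose log characteristic function is
$$itm_*-\frac{v_*t^2}2+\frac1c\int\frac{e^{it\ell(w)}-1-it\ell'(1)(w-1)}{(w-1)^2}\,dA+\frac1{2c^2}\int\frac{e^{ith(u)}-1-ith'(0)u}{u^2}\,dB.\tag{2}$$
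The integrands are extended by continuity to $w=1$ and $u=0$.

### 4.2 Underparametrized asymptotics

**Theorem 4.1.** *Assume (Q) and $c<1$. If the designs have profile $(A,B)$, then $T_p\xrightarrow d\mathcal L(A,B)$. Every subsequential limit $T$ of $T_p$ is, in law, the sum of $N(0,v_*)$ and an independent variable, and*
$$\operatorname{Var}T\ \ge\ v_*+v_2=\frac{2c^4(2-c)}{(1-c)^4}.$$
*Equality holds if and only if $T$ has the law in (1) with $\nu_4=1$.*

### 4.3 Overparametrized asymptotics

When $c>1$, nearly parallel rows can make $T_p$ arbitrarily large, so tightness is not automatic.

**Theorem 4.2.** *Assume (Q) and $c>1$, and suppose that $T_p\xrightarrow dT$. Then $T\sim\mathcal L(A,B)$ for every subsequential profile $(A,B)$. In law, $T$ is the sum of $N(0,v_*)$ and an independent variable, and*
$$\operatorname{Var}T\ \ge\ \frac{2(3c-2)}{(c-1)^4}+\min\Big\{\frac4{(c-1)^2},\ \frac{J^2}{c^2}\Big\}.\tag{3}$$
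*Moreover, deterministic intervals $I_p$ with $\liminf P(R_X\in I_p)\ge1-\alpha$ satisfy*
$$\liminf\ p\,|I_p|\ \ge\ 2\sigma^2Z_{\alpha/2}\sqrt{v_*},\tag{4}$$
*where $Z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $N(0,1)$.*

The first term in (3) is $v_*$, and the first entry of the minimum is $v_2$. Independent signs therefore attain (3) when $|J|\ge2s$. The remaining range needs a different design.

For $p=4^k$ with $k\ge2$, the Kerdock code is a set of $p^2$ vectors in $\{\pm1\}^p$ that is closed under negation. The *Kerdock design* is the uniform law on this set. We use two standard facts (MacWilliams and Sloane, 1977, Chapters 5 and 15):

- Any five coordinates are independent uniform signs. In particular, (Q) holds.
- For two independent draws, $|z^Tz'|$ equals $p$ with probability $2/p^2$, equals $0$ with probability $(2p-2)/p^2$, and equals $\sqrt p$ otherwise.

**Theorem 4.3.** *For the Kerdock design and every $c\ne1$,*
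$$T_p\xrightarrow dN\Big(m_*-\frac{2sb^2}{c^2},\ v_*\Big)+h(1)\cdot\mathrm{Poisson}(c^{-2}),$$
*with independent summands. For $c>1$, this design attains (3) whenever $|J|\le2s$. If*
$$\frac{r^2}{\sigma^2}=\frac{c(3c-1)}{2(c-1)^2},$$
*then $J=0$, the limit is Gaussian with variance $v_*$, and (4) is attained for every $\alpha$.*

**Remark 4.1.** For large $c$, the bound (4) is nearly attained at every signal-to-noise ratio. Suppose that $1-\alpha':=(1-\alpha)e^{1/c^2}<1$. The Poisson variable vanishes with probability $e^{-1/c^2}$. Hence an interval of length $2\sigma^2Z_{\alpha'/2}\sqrt{v_*}/p$, centred at the mean of the Gaussian part, has limiting coverage at least $1-\alpha$.

The Kerdock design has the same moments through order five as independent signs, yet it violates (1). One more order of independence restores (1).

**Theorem 4.4.** *Let the entries of $z$ be six-wise independent, with a fixed common law of mean zero, variance one and finite fourth moment $\nu_4$. Then (1) holds for every $c\ne1$.*

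**Remark 4.2.** Some condition beyond isotropy is needed to bound the spread of the risk from below. An isotropic vector can vanish with probability $1-p^{-2}$, and then $R_X$ is constant with probability tending to one. We do not claim that (Q) is the weakest suitable condition. We also do not treat the results of LXW at rate $p^{-1/2}$, which condition on $\beta$ when $c>1$.

## 5 Examples

The numbers below are computed from the limit formulas.

**Example 1.** Let $c=2$. Gaussian entries give the limit $N(2,16)$, and independent signs give $N(0,12)$. The Kerdock design gives
$$N(-2,8)+(\rho-5)\,\mathrm{Poisson}(1/4).$$
The least limiting variance under (Q) is $8+\min\{4,(\rho-5)^2/4\}$. Dependence lowers the minimum exactly when $1<\rho<9$. This overlaps the range $\rho<4$ in which more data hurt at this aspect ratio.

**Example 2.** Let $c=10$ and $\alpha=0.05$. The following interval lengths are in units of $\sigma^2/p$ and hold for every $\rho$.

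| Gaussian entries | Independent signs | Kerdock (Remark 4.1) | Lower bound (4) |
|---|---|---|---|
| 2.16 | 0.94 | 0.38 | 0.36 |

## Appendix A. Conventions and proof of Lemma 4.1

By Section 3.2 we may take $\Sigma=I_p$; full rank for $c<1$ is proved in Appendix C. We write $x$ for $z$. Take $L\ge2$, so that the standard Gaussian satisfies (Q). Assumption (Q) gives, for every vector $e$,
$$\mathbb E(e^Tx)^4\le(1+L)\|e\|^4,\qquad \mathbb E(w-1)^2\le L/p.\tag{5}$$

A sequence $V_p$ is called UI if $\lim_{M\to\infty}\limsup_p\mathbb E[|V_p|;|V_p|>M]=0$. By (5), $w^2$ is UI. We often use that a UI sequence, multiplied by a bounded sequence tending to zero in probability, tends to zero in $L^1$.

For a martingale $W$ started at zero, with increments $d_i$ and predictable variation $\langle W\rangle$, we use the inequalities (Burkholder, 1973)
$$\mathbb E|W|^q\le C_q\Big(\mathbb E\langle W\rangle^{q/2}+\sum_i\mathbb E|d_i|^q\Big)\quad(q\ge2),\qquad \mathbb E|W|\le C\,\mathbb E\langle W\rangle^{1/2}.\tag{6}$$

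Let $\mathcal K=\mathbb Ex^{\otimes4}-\mathbb Eg^{\otimes4}$, where $x\sim\mu_p$ and $g\sim N(0,I_p)$. Write $\|\mathcal K\|$ for its Euclidean norm. Write $\mathcal K[M]$ and $\mathcal K(M,M')$ for its contractions with one and with two matrices. For symmetric matrices,
$$\mathcal K(M,M')=\operatorname{Cov}(x^TMx,x^TM'x)-2\operatorname{Tr}MM'.$$
Since $\mathcal K$ annihilates antisymmetric matrices, for every $M$ we have
$$\|\mathcal K[M]\|_F\le L\|M\|_F.\tag{7}$$

**Proof of Lemma 4.1.** Put $\xi=x^Tx'/\sqrt p$, so that $\xi^2=pu$. Expanding $\mathbb E(x^Tx')^4=\|\mathbb Ex^{\otimes4}\|^2$ gives $\|\mathcal K\|^2+6\mathcal K(I,I)+3p^2+6p$. The total masses are therefore
$$|A_p|=2+\frac{\mathcal K(I,I)}p,\qquad |B_p|=\mathbb E\xi^4=3+\frac{\|\mathcal K\|^2}{p^2}+O(1/p).\tag{8}$$
Both are bounded by (7).

We have $u\le ww'$, and (5) gives
$$\mathbb E[\xi^4;w>1+\varepsilon]\le C\,\mathbb E[w^2;w>1+\varepsilon]\to0.$$
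Hence $B_p$ is tight and its limits are supported on $[0,1]$. They have mass at least $3$ by (8). Finally,
$$B_p([0,\varepsilon])\ge\big(\mathbb E[\xi^2;\xi^2\le\varepsilon p]\big)^2\to1$$
for every $\varepsilon>0$. Thus each limit has an atom of mass at least one at zero. ∎

## Appendix B. Linear spectral statistics

Let $S=X^TX/n$, let $F_c$ be the Marchenko–Pastur law, and put
$$N(f)=\operatorname{Tr}f(S)-p\int f\,dF_{c_n}.$$
Write $N^{\rm G}(f)$ for the same statistic under the Gaussian design. Let $\mathcal F$ consist of the real functions $f(\lambda)=\phi(1/(1+\lambda))$ with $\phi\in C^\infty[0,1]$.

### B.1 A uniform bound

**Lemma B.1.** *Suppose that the rows are independent and isotropic and satisfy (Q), possibly with different laws. There are constants $C,k_0$ such that $\mathbb E|N(f)|\le C\|\phi\|_{C^{k_0}}$ for all $f\in\mathcal F$.*

**Proof.** Fix a complex number $z$ with $\eta=\operatorname{Im}z>0$. Let $\Pi$ denote any bound of the form $C(1+|z|+1/\eta)^C$. Put $G=(S-z)^{-1}$, let $G_j$ omit row $j$, and set $q_j=x_j^TG_jx_j/n$. Since $\operatorname{Im}(zq_j)\ge0$, we have $|1+q_j|\ge\eta/|z|$. The same holds with $q_j$ replaced by any of its conditional means.

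The Sherman–Morrison formula gives
$$\operatorname{Tr}G-\operatorname{Tr}G_j=-\frac{x_j^TG_j^2x_j/n}{1+q_j}.$$
By (Q), replacing both quadratic forms by their means over $x_j$ costs at most $\Pi/\sqrt p$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}G\le\Pi$. The same bound holds for $G_j$, so $\operatorname{Var}q_j\le\Pi/p$.

Let $\bar m=\mathbb E\operatorname{Tr}G/p$. Then $\mathbb Eq_j=c_n\bar m+O(\Pi/p)$. Take expectations in $p+z\operatorname{Tr}G=\sum_jq_j/(1+q_j)$ and expand about $\mathbb Eq_j$. The linear terms vanish, leaving
$$c_nz\bar m^2+(z+c_n-1)\bar m+1=O(\Pi/p).$$
One root of this quadratic is the Stieltjes transform $m_n$ of $F_{c_n}$. The other is $1/(c_nzm_n)$, which lies in the lower half-plane. The expected spectral measure has mean one, so $\operatorname{Im}\bar m\ge\eta/(2(|z|+2)^2)$. Thus $|\bar m-m_n|\le\Pi/p$, and
$$\mathbb E|\operatorname{Tr}G-pm_n|\le\Pi.$$

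With $z=1/\zeta-1$,
$$\Big(\frac1{1+\lambda}-\zeta\Big)^{-1}=-\frac1\zeta-\frac1{\zeta^2(\lambda-z)}.$$
For bounded $\zeta$, the statistic $N$ of this function therefore has $L^1$ norm at most $C|\operatorname{Im}\zeta|^{-C}$. Apply the Helffer–Sjöstrand formula with a compactly supported almost analytic extension satisfying $|\bar\partial\tilde\phi|\le C\|\phi\|_{C^{k_0}}|\operatorname{Im}\zeta|^{k_0-1}$, and take $k_0$ large. ∎

### B.2 The effect of one row

In this subsection $S=n^{-1}\sum_{j<n}x_jx_j^T$. The first $k$ rows have law $\mu_p$ and the others are standard Gaussian. All estimates are uniform in $k$ and $j$, and they remain valid if one more row is deleted.

For fixed $\kappa\in[1,2]$, put
$$G=(S+\kappa)^{-1},\qquad m=\int\frac{dF_c(\lambda)}{\lambda+\kappa},\qquad\tau=\frac1{1+cm},\qquad\theta=cm\tau.$$
The Marchenko–Pastur equation gives
$$m(\kappa+\tau)=1,\qquad \kappa=\theta+c/\theta-1-c,\qquad 0<\theta<b.\tag{9}$$

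Let $G_j$ omit row $j$, and put $w_j=\|x_j\|^2/p$ and $\tau_j=(1+x_j^TG_jx_j/n)^{-1}\in(0,1]$. Then
$$G_j-G=\frac{\tau_j}nG_jx_jx_j^TG_j,\qquad I=\kappa G+\frac1n\sum_j\tau_jx_jx_j^TG_j.\tag{10}$$
The first matrix has rank at most one and norm at most one.

Lemma B.1 and (Q) give $\operatorname{Tr}G/p\to m$ and $\tau_j\to\tau$ in $L^2$. The proof of that lemma also gives $\operatorname{Var}\operatorname{Tr}G=O(1)$. Test the second identity in (10) against two unit vectors, replace $\tau_j$ by $\tau$ using (5), and note that $\|\mathbb E(G_j-G)\|\le1/n$. This yields
$$\|\mathbb EG-mI\|\to0.\tag{11}$$

**Lemma B.2.** *Let primes refer to a second value $\kappa'\in[1,2]$. Then, in $L^1$,*
$$\mathcal K(G,G')=mm'\mathcal K(I,I)+\frac k{n^2}\tau\tau'm^2m'^2\|\mathcal K\|^2+o(p).$$

**Proof.** *Step 1.* Let each of $H_1,\dots,H_4$ be the identity or a resolvent as above. Let $\alpha_i$ be $1$ or the corresponding $m$. We claim that
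$$\mathbb E\langle\mathcal K,(H_1\otimes H_2\otimes H_3\otimes H_4)\mathcal K\rangle=\alpha_1\alpha_2\alpha_3\alpha_4\|\mathcal K\|^2+o(p^2).\tag{12}$$
Suppose that $H_1=G$. The inner product equals $\operatorname{Tr}GM$, where
$$e^TMe'=\langle\mathcal K(e,\cdot,\cdot,\cdot),(H_2\otimes H_3\otimes H_4)\mathcal K(e',\cdot,\cdot,\cdot)\rangle.$$
By (7), $\|\mathcal K(e,v,\cdot,\cdot)\|_F\le L$ for unit vectors $e,v$. Summing the squares over an orthonormal basis of vectors $v$ gives $\|M\|\le Cp$. Deleting row $j$ changes each $H_i$ by a matrix of rank at most one and norm at most one. The resulting matrix $M_j$ therefore satisfies $\|M-M_j\|\le C$.

By (10),
$$\operatorname{Tr}M=\kappa\operatorname{Tr}GM+\frac1n\sum_j\tau_jx_j^TG_jMx_j.\tag{13}$$
In $L^1$, replacing $M$ by $M_j$ in the sum costs $O(p)$, and replacing $\tau_j$ by $\tau$ costs $o(p^2)$. Also $\mathbb Ex_j^TG_jM_jx_j=\mathbb E\operatorname{Tr}GM+O(p)$. Hence $\mathbb E\operatorname{Tr}GM=m\,\mathbb E\operatorname{Tr}M+o(p^2)$. Repeating this in the other positions proves (12).

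*Step 2.* Apply (13) to $M=\mathcal K[G']$, with $M_j=\mathcal K[G_j']$. Now $\|M_j\|_F\le L\sqrt p$, and
$$x_j^TG_jMx_j=x_j^TG_jM_jx_j-\frac{\tau_j'}n\mathcal K(G_jx_j,x_j,G'_jx_j,G'_jx_j).$$
The first term has $L^2$ norm $O(p)$ and mean $\mathbb E\mathcal K(G,G')+O(\sqrt p)$. The quartic form is bounded by $Lp^2w_j^2$, and $w_j^2$ is UI. So we may replace $\tau_j,\tau_j'$ by $\tau,\tau'$ in (13) at cost $o(p)$.

Average the quartic form over $x_j$. The three Gaussian pairings contribute $O(p)$ by (7). If $j\le k$ there is one further term, whose mean is $mm'^2\|\mathcal K\|^2+o(p^2)$ by (12). Thus
$$\mathbb E\mathcal K(I,G')=\frac1m\mathbb E\mathcal K(G,G')-\frac k{n^2}\tau\tau'mm'^2\|\mathcal K\|^2+o(p).$$
The same argument with the deterministic matrix $\mathcal K[I]$ gives $\mathbb E\mathcal K(I,G')=m'\mathcal K(I,I)+o(p)$. This proves the lemma in expectation.

*Step 3.* By (Q),
$$\mathcal K(G-G_j,G_j')=-\tau_jx_j^TG_jM_jG_jx_j/n$$
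is bounded in $L^2$. So is the term with $G$ and $G'$ exchanged, while $|\mathcal K(G-G_j,G'-G'_j)|\le L$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal K(G,G')=O(p)$. ∎

Now let $x$ be a new independent row, with law $\mu_p$ or $N(0,I_p)$. Write $\mathbb E_x$ for the average over $x$, and put
$$w=\|x\|^2/p,\qquad \xi_j=x^Tx_j/\sqrt p,\qquad u_j=\xi_j^2/p.$$
Fix $\kappa_1,\dots,\kappa_d\in[1,2]$. Let $Y,\boldsymbol\theta,\boldsymbol\theta^2\in\mathbb R^d$ list the values of
$$\frac{x^TGx-\operatorname{Tr}G}{n+\operatorname{Tr}G},\qquad\theta,\qquad\theta^2$$
at these points. The next lemma says that large values of $Y$ come from the length of $x$ or from its correlation with a single row.

**Lemma B.3.** *Let $\Psi:\mathbb R^d\to\mathbb C$ have a bounded Lipschitz Hessian, and let $\Psi,\nabla\Psi,\nabla^2\Psi$ vanish at zero. Then, in $L^1$,*
$$\mathbb E_x\Psi(Y)=\mathbb E\Psi((w-1)\boldsymbol\theta)+\sum_j\mathbb E\Psi(-u_j\boldsymbol\theta^2)+o(1/p).$$

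**Proof.** *Step 1: $W_j^4$ is UI, where $W_j=x^T(G_j-mI)x_j/\sqrt p$.*

For deterministic $M$, (Q) gives $\mathbb E(x^TMx_j)^4\le(1+L)^2\|M\|_F^4$. By (11), it suffices to treat $W=x^T(G_j-\mathbb EG_j)x_j/\sqrt p$.

Condition on $x,x_j$ and reveal the other rows in order. By (10), the increment $d_i$ of $W$ is the martingale difference of $-(x^Tv)(v^Tx_j)/\sqrt p$, where $vv^T$ is the change in $G_j$ on deleting row $i$. The vector $v$ has norm at most one and is independent of $x,x_j$. Apply (5) first to $x_i$ and then, separately, to $x$ and $x_j$. This gives
$$\langle W\rangle\le Cww_j,\qquad \sum_i\mathbb Ed_i^4\le C/p.$$
Since $ww_j\to1$ in $L^2$, (6) gives $\mathbb E[W^4;ww_j>4]\to0$.

On the event $ww_j\le4$, split each $d_i$ according to whether $|d_i|\le1$, and recentre both parts. By (6), the small parts have a sum with bounded sixth moment. The predictable variation of the large parts is bounded and has mean at most $C/p$. Their sum therefore tends to zero in $L^4$, again by (6).

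*Step 2: with $U=\sum_j(u_j-w/p)$,*
$$Y=V+\varepsilon,\qquad V=(w-1)\boldsymbol\theta-U\boldsymbol\theta^2,\qquad p\|\varepsilon\|^2\text{ is UI}.\tag{14}$$

Consider one coordinate. By (Q), (11) and the variance bound for $\operatorname{Tr}G$, it equals
$$\theta(w-1)+\frac\tau n\,x^T(G-\mathbb EG)x+o(p^{-1/2})\quad\text{in }L^2.$$
Let $\mathbb E_j$ condition on $x,x_1,\dots,x_j$. By (10),
$$\frac1nx^T(G-\mathbb EG)x=-c_n^2\tau m^2U-\frac p{n^2}\sum_j(\mathbb E_j-\mathbb E_{j-1})D_j,$$
where
$$D_j=(\tau_j-\tau)(m\xi_j+W_j)^2+\tau W_j(2m\xi_j+W_j).$$
Averaging over $x$ shows that the first term has second moment at most $C\,\mathbb E(\tau_j-\tau)^2w_j^2\to0$. The square of the second term is UI, by Step 1, the bound $\mathbb E\xi_j^4\le C$ and the Cauchy–Schwarz inequality.

Truncate $D_j$ at a large constant. In $p^{-1/2}\sum_j(\mathbb E_j-\mathbb E_{j-1})D_j$, the bounded parts give a bounded fourth moment, and the remaining parts give an arbitrarily small second moment. The square of this sum is therefore UI. Since $\mathbb EU^2=O(1/p)$ and $c_n^2\tau^2m^2\to\theta^2$, we obtain (14).

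*Step 3: separating the summands.* We have $\|\nabla\Psi(y)\|\le C\|y\|\min(1,\|y\|)$. Hence (14) and the Cauchy–Schwarz inequality give $\mathbb E|\Psi(Y)-\Psi(V)|=o(1/p)$.

Put $V_0=(w-1)\boldsymbol\theta$, $\Delta_j=-(u_j-w/p)\boldsymbol\theta^2$ and $V_j=V_{j-1}+\Delta_j$. This is a martingale ending at $V$, with $\mathbb E_{j-1}\|\Delta_j\|^2\le Cw^2/p^2$. By Doob's inequality, $V^*=\max_j\|V_j\|$ has $L^2$ norm $O(p^{-1/2})$. Comparing the integral Taylor remainders at $V_{j-1}$ and at zero gives
$$\Psi(V_j)-\Psi(V_{j-1})=\Psi(\Delta_j)+\nabla\Psi(V_{j-1})\cdot\Delta_j+O\big(\min(1,\|V_{j-1}\|)\|\Delta_j\|^2\big).$$
The error terms have total mean at most
$$Cp^{-1}\,\mathbb E[w^2\min(1,V^*)]=o(1/p).$$
The gradient terms form a martingale. By (6), its $L^1$ norm is at most
$$Cp^{-1/2}\,\mathbb E[wV^*\min(1,V^*)]\le Cp^{-1/2}\|V^*\|_{L^2}\|w\min(1,V^*)\|_{L^2}=o(1/p).$$
Replacing $\Psi(\Delta_j)$ by $\Psi(-u_j\boldsymbol\theta^2)$ costs at most
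$$Cp^{-2}\,\mathbb E[w(\xi_j^2+w)\min(1,u_j+w/p)]=o(p^{-2})$$
for each $j$.

Finally, the variables $p^2\mathbb E_x\Psi(-u_j\boldsymbol\theta^2)$ are independent and are bounded by the UI variables $Cw_j^2$. The weak law of large numbers in $L^1$ completes the proof. ∎

### B.3 Comparison with the Gaussian design

Put
$$\hat f_k=\frac1\pi\int_0^\pi f(1+c+2\sqrt c\cos\omega)\cos(k\omega)\,d\omega .$$
For $w\ge0$ let $a=\sqrt c(w-1)$. When $|a|>1$, let
$$\lambda(w)=1+c+\sqrt c\,(a+1/a)=cw+\frac w{w-1}\ \ge0 .$$
Define
$$\ell_f(w)=\begin{cases}\sum_{k\ge1}\hat f_ka^k,&|a|\le1,\\[2pt] f(\lambda(w))-\sum_{k\ge0}\hat f_ka^{-k},&|a|>1,\end{cases}\qquad h_f(u)=\ell_f(1+\sqrt u)+\ell_f(1-\sqrt u).$$
For $f\in\mathcal F$ the function $\ell_f$ is continuous, and the Poisson integral formula gives $|\ell_f|\le2\|f\|_\infty$. Put
$$\psi_1(w)=\frac{e^{i\ell_f(w)}-1-i\ell_f'(1)(w-1)}{(w-1)^2},\qquad\psi_2(u)=\frac{e^{ih_f(u)}-1-ih_f'(0)u}{u^2},$$
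and
$$\Lambda(f)=\frac1c\int\psi_1\,d(A-2\delta_1)+\frac1{2c^2}\int\psi_2\,d(B-2\delta_0).$$
The bound on $\ell_f$ and the power series near $w=1$ and $u=0$ show that $\Lambda$ is continuous in $\|f\|_\infty$.

By (9),
$$1+c+2\sqrt c\cos\omega+\kappa=\frac c\theta\Big|1+\frac{\theta e^{i\omega}}{\sqrt c}\Big|^2,\qquad \lambda(w)+\kappa=\frac c\theta\Big(1+\frac{\theta a}{\sqrt c}\Big)\Big(1+\frac\theta{a\sqrt c}\Big).$$
Hence for $f=\log(\cdot+\kappa)$ and any $\kappa>0$,
$$\ell_f(w)=\log(1+\theta(w-1)),\qquad h_f(u)=\log(1-\theta^2u).\tag{15}$$

**Proposition B.4.** *Assume (Q), and let the designs have profile $(A,B)$. For every $f\in\mathcal F$,*
$$\mathbb Ee^{iN(f)}=e^{\Lambda(f)}\,\mathbb Ee^{iN^{\rm G}(f)}+o(1).$$

**Proof.** First take $f=\sum_{l\le d}t_l\log(\cdot+\kappa_l)$ with $\kappa_l\in[1,2]$. Let $\varphi_k$ be the value of $\mathbb Ee^{iN(f)}$ when $k$ rows have law $\mu_p$ and the others are Gaussian.

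Add a row $x$ to the $n-1$ rows of Section B.2. The matrix determinant lemma gives
$$e^{iN(f)}=e^{iN^-}\Phi(Y),\qquad\Phi(y)=\exp\Big(i\sum_lt_l\log(1+y_l)\Big),$$
where $N^-$ is real and does not depend on $x$. Each $Y_l$ is at least $-c_n/(1+c_n)$. Modify $\Phi$ outside $\{y:\min_ly_l\ge-2c/(1+2c)\}$ so that it is smooth on $\mathbb R^d$ with bounded derivatives. Let $\Psi$ be $\Phi$ minus its quadratic Taylor polynomial at zero.

We compare $\mathbb E_x\Phi(Y)$ for $x\sim\mu_p$ and for Gaussian $x$. The linear terms vanish. By Lemma B.2 and (8), the conditional second moments $\mathbb E_xY_lY_{l'}$ differ, in $L^1$, by
$$\frac{|A_p|-2}p\,\theta_l\theta_{l'}+\frac{k(|B_p|-3)}{p^2}\,\theta_l^2\theta_{l'}^2+o(1/p).$$

Lemma B.3 evaluates the remainder $\Psi$. If $x$ is Gaussian, its length term is $O(p^{-3/2})$. If either $x$ or $x_j$ is Gaussian, then $\xi_j^4$ is UI, so the $j$th pair term is $o(p^{-2})$. Only the length term for $\mu_p$ and $k$ pair terms remain. Adding these to the quadratic terms and using (15), the difference of the two values of $\mathbb E_x\Phi(Y)$ is
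$$\frac1p\int\psi_1\,d(A-2\delta_1)+\frac k{p^2}\int\psi_2\,d(B-2\delta_0)+o(1/p)\quad\text{in }L^1.$$
Vague convergence of $A_p$ suffices here because $\psi_1$ vanishes at infinity.

Call the deterministic main term $e_k$. Since $\mathbb Ee^{iN^-}=\varphi_k+O(1/p)$, we have
$$\varphi_{k+1}=(1+e_k)\varphi_k+o(1/p)$$
uniformly in $k$. Also $e_k=O(1/p)$ and $\sum_{k<n}e_k\to\Lambda(f)$. Therefore $\varphi_n=e^{\Lambda(f)}\varphi_0+o(1)$.

To pass to $\mathcal F$, put $y=1/(1+\lambda)$ and note that $\log(\lambda+1+t)-\log(\lambda+1)=\log(1+ty)$. The closed span of the constants and these functions, for $0\le t\le1$, contains their $t$-derivatives at zero. It thus contains all polynomials in $y$ and equals $C^{k_0}[0,1]$. Constants affect neither $N$ nor $\Lambda$. Lemma B.1 and the continuity of $\Lambda$ finish the proof. ∎

## Appendix C. Proof of Theorem 4.1 and Theorem 4.2

Work along a subsequence with profile $(A,B)$. For $2\delta<(1-\sqrt c)^2$, choose a smooth $g_\delta$ with $1_{[0,\delta]}\le g_\delta\le1_{[0,2\delta]}$ on $[0,\infty)$.

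Under the Gaussian design, the smallest nonzero eigenvalue tends to $(1-\sqrt c)^2$ (Bai and Yin, 1993). So $N^{\rm G}(g_\delta)=0$ with probability tending to one. Also, $\ell_{g_\delta}(w)$ equals $g_\delta(\lambda(w))$ if $a<-1$, and it vanishes otherwise.

**Small eigenvalues when $c<1$.** Here $a\ge-\sqrt c>-1$, so $\Lambda(tg_\delta)=0$ for all $t$. Proposition B.4 gives $\operatorname{Tr}g_\delta(S)\to0$ in probability. With probability tending to one, $S$ has no eigenvalue in $[0,\delta]$. In particular, $X$ has full rank.

**Small eigenvalues when $c>1$.** We show that tightness of $T_p$ implies
$$\lim_{\delta\to0}\limsup_p P\big(S\text{ has an eigenvalue in }(0,\delta]\big)=0.\tag{16}$$
Fix $\delta_1$ and let $f(\lambda)=(1-g_{\delta_1}(\lambda))/\lambda$, which belongs to $\mathcal F$. If $\lambda_i$ are the eigenvalues of $S$, then
$$T_p-c_nN(f)=\rho\,(n-\operatorname{rank}X)+c_n\sum_{\lambda_i>0}\frac{g_{\delta_1}(\lambda_i)}{\lambda_i}.$$
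The left side is tight by Lemma B.1. For $\delta\le\delta_1$, an eigenvalue in $(0,\delta]$ makes the right side at least $c_n/\delta$. This proves (16).

**The limit law.** We show that $T_p\xrightarrow d\mathcal L(A,B)$ if $c<1$, or if $c>1$ and (16) holds. Set $\rho=0$ when $c<1$. Put $f_0(\lambda)=c/\lambda$ for $\lambda>0$ and $f_0(0)=\rho$.

Differentiate (15) in $\kappa$ and let $\kappa\downarrow0$. By (9), $\theta\to b$ and $c\,d\theta/d\kappa\to-sb$. This gives $\ell_{f_0}=\ell$, except possibly at $w=0$ when $c>1$. At that point the definition gives
$$\ell_{f_0}(0)=\rho+\lim_{w\downarrow0}\Big(\ell(w)-\frac c{\lambda(w)}\Big)=\rho-s^2,$$
because $\ell(w)=s/w-s$ and $c/\lambda(w)=s/w+s(s-1)+O(w)$. Thus $\ell_{f_0}=\ell$ and $h_{f_0}=h$ everywhere.

Let $f_\delta=(1-g_{\delta/2})c/\lambda+\rho g_{\delta/2}\in\mathcal F$. It agrees with $f_0$ on $\{0\}\cup[\delta,\infty)$. Outside the small-eigenvalue events just considered, $T_p=N(f_\delta)+o_P(1)$. The error comes from replacing $c_n$ by $c$ and is controlled by Lemma B.1. Proposition B.4 and the Gaussian case of (1) give
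$$\mathbb Ee^{itN(f_\delta)}\to\exp\Big(\frac{its\gamma}{1-\gamma}-\frac{t^2s^2\gamma}{(1-\gamma)^2}+\Lambda(tf_\delta)\Big).$$

If $c<1$, then $\ell_{f_\delta}=\ell$. If $c>1$, then $\lambda(w)$ increases from $0$ to $(\sqrt c-1)^2$ on $[0,1-c^{-1/2}]$. So $\ell_{f_\delta}$ and $\ell$ differ only on an interval $(0,w_\delta)$ with $w_\delta\to0$. In both cases $\Lambda(tf_\delta)\to\Lambda(tf_0)$ by dominated convergence.

The terms $-2\delta_1$ and $-2\delta_0$ in $\Lambda(tf_0)$ contribute
$$-2its\gamma+\tfrac12v_1t^2\qquad\text{and}\qquad-2its\gamma^2+\tfrac12v_2t^2.$$
Letting $\delta\to0$ therefore gives (2).

**The lower bounds.** The two integrals in (2) are Lévy–Khintchine exponents. Hence $T$ has the factor $N(0,v_*)$, and
$$\operatorname{Var}T=v_*+\frac1c\int\Big(\frac{\ell(w)}{w-1}\Big)^2dA+\frac1{2c^2}\int\Big(\frac{h(u)}u\Big)^2dB,$$
where the value $+\infty$ is allowed.

Except at $u=1$ when $c>1$, we have $h(u)/u\ge2sb^2$, with equality only at $u=0$. At the exceptional point the ratio is $J$. Since $B$ has mass at least $2$ and $(2sb^2)^2/c^2=v_2$, both variance bounds follow. For $c<1$, equality forces $A=0$ and $B=2\delta_0$. This profile gives the law in (1) with $\nu_4=1$.

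Conditioning on the variable independent of the Gaussian factor shows that any interval of length $q$ has probability at most $P(|N(0,v_*)|\le q/2)$ under the law of $T$. The distribution function of $T$ is continuous, so those of $T_p$ converge to it uniformly. This proves (4). ∎

## Appendix D. Proof of Theorem 4.3

For the Kerdock design $w=1$, so $A=0$. The inner product distribution gives $B_p=(1-2/p)\delta_{1/p}+2\delta_1$, so $B=2\delta_1$. With this profile, (2) is the stated law. It remains to verify (16) when $c>1$.

The rows span lines drawn uniformly from a set of $p^2/2$ lines. Let $D$ be $n$ minus the number of distinct lines drawn. The Poisson limit in the birthday problem gives $D\xrightarrow d\mathrm{Poisson}(c^{-2})$.

The function $\ell_{g_\delta}$ vanishes near $1$, and $h_{g_\delta}(1)=g_\delta(0)=1$. Hence $\Lambda(tg_\delta)=c^{-2}(e^{it}-1)$, and Proposition B.4 gives $N(g_\delta)\xrightarrow d\mathrm{Poisson}(c^{-2})$. On the other hand,
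$$D\le n-\operatorname{rank}X\le\operatorname{Tr}g_\delta(XX^T/n)=N(g_\delta).$$
The nonnegative variable $e^{-D}-e^{-N(g_\delta)}$ thus has mean tending to zero. Since $D$ is tight, $N(g_\delta)-D\to0$ in probability. An eigenvalue in $(0,\delta]$ would make this difference at least one, so (16) holds.

For $c>1$ the limiting variance is $v_*+J^2/c^2$. The remaining claims follow from $v_2=4s^2/c^2$ and $s^2+s/2=c(3c-1)/(2(c-1)^2)$. ∎

## Appendix E. Proof of Theorem 4.4

Four-wise independence gives
$$\operatorname{Var}(z^TMz)=2\|M\|_F^2+(\nu_4-3)\sum_iM_{ii}^2,$$
so (Q) holds.

Let $\zeta_1,\dots,\zeta_p$ be centred and six-wise independent, with a fixed common law in $L^q$, where $q\in\{2,4\}$. Then $|p^{-1/2}\sum_i\zeta_i|^q$ is UI. To see this, truncate and recentre each summand. The bounded parts give a normalized sum with bounded sixth moment. The remaining parts give one with arbitrarily small $q$th moment. Both moments are the same as under full independence.

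Apply this to the centred squared coordinates of $z$ with $q=2$, and to the coordinatewise products of $z$ and $z'$ with $q=4$. It follows that $A_p$ concentrates at $1$ and $B_p$ concentrates at $0$. Their masses are $\nu_4-1$ and $3+(\nu_4^2-3)/p$. Hence
$$A=(\nu_4-1)\delta_1,\qquad B=2\delta_0.$$
For this profile $\Lambda(tg_\delta)=0$ for all $t$. So $N(g_\delta)\to0$ in probability, and (16) holds. Appendix C gives $T_p\xrightarrow d\mathcal L(A,B)$, and substituting the profile into (2) gives (1). ∎
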